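\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal Asymptotic Accuracy of Latent-Variable Estimation on Parameter Sets of a Given Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a regular hierarchical model, the maximum-likelihood and Bayes methods estimate a single latent variable with asymptotic Kullback-Leibler error $(\lambda_1+\dots+\lambda_d)/(2n)$, where $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of the missing information relative to the observed information. We determine how far an arbitrary estimator can reduce this coefficient on a set of true parameters of Hausdorff dimension $s$. Matching lower and upper bounds identify the optimum with the value of a scale-invariant Gaussian minimax problem. For integer $s$, the value is $\lambda_1+\dots+\lambda_s$. For every other $s$, it is strictly larger than the linear interpolation of these sums, unless the interpolation is zero. This is a statistical counterpart of Marstrand's density theorem. The value leaves zero by a jump, whose size is a universal constant $\kappa\approx0.48$ times the smallest positive eigenvalue. The characterization and the integrality theorem also hold for the joint estimation of $\alpha n$ latent variables, with $\lambda_i$ replaced by $\ln(1+\alpha\lambda_i)/\alpha$.
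\end{abstract}

\section{Introduction}
A hierarchical model explains each measurement by a variable that is never measured. In the Gaussian mixture
\begin{align*}
p(x|w)=\sum_{k=1}^K a_k\mathcal N(x|\mu_k,\Sigma),\qquad x\in R^M,
\end{align*}
this latent variable is the label of the component that produced $x$. A probabilistic clustering method reports a distribution over the labels, and it can be scored by the Kullback-Leibler divergence from their true conditional distribution.

Yamazaki calculated this error in regular models \cite{Y1,Y2} and, for the joint estimation of all labels, in singular ones \cite{Y3}. The result of \cite{Y2} is that the Bayes and maximum-likelihood methods have the same leading error for one label. It compares two particular methods at a fixed true parameter, and it leaves open how much better another method can be.

The two extreme cases are classical. At one parameter, the construction of Hodges removes the leading error entirely. On a set of positive Lebesgue measure, efficient methods cannot be improved. This was shown for parameter estimation by Le Cam and Bahadur \cite{LC,Ba}, and for prediction by Barron and Hengartner \cite{BH}, who used Rissanen's coding bound \cite{Ri}. The present paper treats the whole range between these cases. For each $s$, we ask for the smallest coefficient that one estimator can achieve throughout a set of Hausdorff dimension $s$.

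Two other results are close to this question. Vovk \cite{Vo} used a two-point argument to prove that superefficiency in a tail-probability sense is confined to a countable set. Wu and Verd\'u \cite{WV} showed that the information dimension of a prior lies between the lower and upper limits of its normalized Bayes risk in small Gaussian noise, and that this risk oscillates for the Cantor distribution.

An entropy argument in the spirit of \cite{BH,WV} gives a lower bound that is piecewise linear in $s$. Our main finding is that this bound, wherever it is positive, is sharp \emph{exactly when $s$ is an integer}. At any other dimension there is a gap that no choice of set or estimator can close. To our knowledge, this is new even for the mean of a normal distribution. It parallels Marstrand's theorem that positive finite $s$-densities exist only for integer $s$ \cite{Ma}. The proof combines the magnification of sets, as in Furstenberg \cite{Fu}, with the analyticity of risk functions. Analyticity was used by Ghosh \cite{Gh} for least favorable priors, and by Kirchheim and Preiss \cite{KP} for uniformly distributed measures.

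Section \ref{sec:form} defines the model and the error, and Section \ref{sec:prev} recalls earlier results. Section \ref{sec:main} states and proves the theorems. Section \ref{sec:dis} applies them to the Gaussian mixture and to the comparison of single and multiple targets.

\section{Estimations of Latent Variables}\label{sec:form}
\subsection{Formulation of the Model}
Let $x\in R^M$ be observable and $y\in\{1,\dots,K\}$ be latent. The pairs $(x_i,y_i)$ are i.i.d.\ with density $p(x,y|w)>0$, which is $C^2$ in $w$ on an open set $W\subset R^d$. Let $I_{XY}$ and $I_X$ be the Fisher information matrices of $p(x,y|w)$ and $p(x|w)$, and let $I_{Y|X}=I_{XY}-I_X$. We assume the following.
\begin{description}
\item[(A1)] The maps $w\mapsto\sqrt{p(x,y|w)}$ and $w\mapsto\sqrt{p(x|w)}$ are continuously differentiable into $L^2$. The second map is one to one, and $I_X(w)$ is positive definite.
\item[(A2)] On each compact subset of $W$, the first two derivatives of $\ln p(y|x,\cdot)$ are bounded by a function of $(x,y)$ that has a finite second moment under every $w\in W$.
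\end{description}
We put
\begin{align*}
\Lambda(w)=I_X(w)^{-1/2}I_{Y|X}(w)I_X(w)^{-1/2}.
\end{align*}
This matrix is continuous in $w$. Its eigenvalues are written $0\le\lambda_1\le\dots\le\lambda_d$.

\subsection{Arbitrary Estimators and their Error Function}
Fix $\alpha\in[0,1]$. The number of targets is $m=1$ if $\alpha=0$, and $m=\lceil\alpha n\rceil$ otherwise. An \emph{estimator} is any sequence of conditional distributions $\hat p_n(Y^m|X^n)$ of $Y^m=(y_1,\dots,y_m)$ given $X^n=(x_1,\dots,x_n)$. Its error and its \emph{coefficient} at the true parameter $w$ are
\begin{align*}
D(n,w)=\frac1mE_w\bigg[\ln\frac{\prod_{i=1}^mp(y_i|x_i,w)}{\hat p_n(Y^m|X^n)}\bigg],\qquad
c(w)=\limsup_{n\to\infty}2nD(n,w).
\end{align*}
In the terminology of \cite{Y2}, $\alpha=1$ is Type I and $0<\alpha<1$ is Type II$'$. The case $\alpha=0$ covers both single-variable types. Type III is this problem with $n+1$ in place of $n$. The Type II error averages $n$ errors of this kind, and by convexity it is at least the error of the averaged estimator. Convexity also shows that randomized estimators may be used freely.

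\section{Previous Results}\label{sec:prev}
Let $g_0(\lambda)=\lambda$, and let $g_\alpha(\lambda)=\ln(1+\alpha\lambda)/\alpha$ for $\alpha>0$. The expansions in \cite{Y1,Y2} read
\begin{align}
c^{\rm ML}(w)=\sum_{i=1}^d\lambda_i,\qquad c^{\rm Bayes}(w)=\sum_{i=1}^dg_\alpha(\lambda_i).\label{eq:known}
\end{align}
They serve only for comparison. Our proofs rest on three standard results.
\begin{description}
\item[(T1)] \emph{Uniform local asymptotic normality} \cite[Section 2.1]{BKRW}. Suppose that the square root of a density is continuously differentiable into $L^2$, with nonsingular information $I$. Let $w_j\to w_0$, $n_j\to\infty$ and $\sqrt{n_j}(w'_j-w_j)\to h$. Under $w_j$, the log likelihood ratio of $w_j'$ to $w_j$ for $n_j$ observations is $h^\top\Delta_j-h^\top I(w_0)h/2+o_p(1)$. The normalized score $\Delta_j$ converges in law to $\mathcal N(0,I(w_0))$.
\item[(T2)] \emph{Information and mean square error} \cite{GSV}. Let $\theta$ be a bounded random vector, and let $Z_i=\sqrt{\gamma_i}\theta_i+\xi_i$ with independent standard normal noise. Then the mutual information satisfies $\partial I(\theta;Z)/\partial\gamma_i=\frac12E\,\mathrm{Var}(\theta_i|Z)$.
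\item[(T3)] \emph{Frostman's lemma} \cite[Chapter 8]{Mt}. If $F$ is compact and $\dim F>u$, then $F$ carries a probability measure giving mass at most $Cr^u$ to every ball of radius $r$. Conversely, a set of positive mass for such a measure has dimension at least $u$.
\end{description}
Throughout, $\dim$ is Hausdorff dimension, $\varphi$ is the standard normal density, and $C$ is a constant that may change from line to line.

\section{Main Results}\label{sec:main}
\subsection{The Optimal Coefficient in Dimension $s$}
Let $\Lambda$ be a positive semidefinite $d\times d$ matrix, let $\sigma>0$, and let $\theta$ have a compactly supported prior $\nu$. With independent standard normal vectors $\xi$ and $\xi'$, put
\begin{align*}
Z=\theta/\sigma+\xi,\qquad Z'=(\alpha\Lambda)^{1/2}\theta/\sigma+\xi',\qquad V(\nu,\sigma)=E\,\mathrm{Cov}(\theta/\sigma\,|\,Z),
\end{align*}
and define
\begin{align*}
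B(\nu,\sigma)=\begin{cases}\Tr\Lambda V(\nu,\sigma)&(\alpha=0),\\ (2/\alpha)\,I(\theta;Z'|Z)&(\alpha>0).\end{cases}
\end{align*}
This is a Bayes risk for rules based on $Z$. For $\alpha=0$, the rule estimates $\theta/\sigma$, and an error $e$ costs $|e|_\Lambda^2=e^\top\Lambda e$. For $\alpha>0$, the rule estimates the density of $Z'$, and the loss is $2/\alpha$ times the Kullback-Leibler divergence.

For compact $F\subset R^d$ and $0<s\le d$, let
\begin{gather*}
\rho(F)=\sup_{\sigma>0,\ \supp\nu\subset F}B(\nu,\sigma),\qquad
\Psi(s)=\inf_{\dim F\ge s}\rho(F),\\
\Phi(s)=\int_0^sg_\alpha(\lambda_{\lceil u\rceil})\,du.
\end{gather*}
The function $\Phi$ is convex and interpolates the sums $\sum_{i\le k}g_\alpha(\lambda_i)$ linearly. We write $\Psi_w$ and $\Phi_w$ when $\Lambda=\Lambda(w)$.

The first two theorems show that $\Psi_w(s)$ is the optimal coefficient.

\begin{theorem}\label{th:lower}
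For every estimator and every $s\in(0,d]$, the set $\{w:c(w)<\Psi_w(s)\}$ is covered by countably many compact sets of dimension less than $s$. In particular, its Hausdorff measure $\mathcal H^s$ is zero.
\end{theorem}

\begin{theorem}\label{th:upper}
Let $w_0\in W$ and $b>\Psi_{w_0}(s)$, and let an estimator with coefficient $c_0$ be given. Every neighborhood of $w_0$ contains a compact set $E$ with $\dim E\ge s$ for which some estimator has $c\le b$ on $E$ and $c\le c_0$ on $W\setminus E$.
\end{theorem}

The next theorem is the central result.

\begin{theorem}\label{th:integer}
For all $\alpha$, $\Lambda$ and $s$, we have $\Psi(s)\ge\Phi(s)$. Equality holds if and only if $s$ is an integer or $\Phi(s)=0$.
\end{theorem}

The gap can be large. Define
\begin{align*}
\beta(a)=E\big[(a\tanh(a^2+a\xi)-a)^2\big],\qquad\kappa=\sup_{a>0}\beta(a).
\end{align*}
Here $\beta(a)$ is the quadratic Bayes risk of the uniform prior on $\{\pm a\}$ in unit noise. Numerically, $\kappa\approx0.48$.

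\begin{theorem}\label{th:jump}
Let $\alpha=0$. Then $\Psi(s)\ge\kappa\lambda_{\lceil s\rceil}$. If $k=\dim\ker\Lambda<d$, then $\Psi(s)=0$ for $s\le k$, and $\lim_{s\downarrow k}\Psi(s)=\kappa\lambda_{k+1}$.
\end{theorem}

Theorems \ref{th:lower}--\ref{th:integer} immediately give the following.

\begin{corollary}
For every estimator and every $k\in\{1,\dots,d\}$,
\begin{align*}
c(w)\ge\sum_{i=1}^kg_\alpha(\lambda_i(w))\qquad\text{for $\mathcal H^k$-almost every }w,
\end{align*}
and this bound is sharp in the sense of Theorem \ref{th:upper}. For noninteger $s$, we have $c(w)>\Phi_w(s)$ at $\mathcal H^s$-almost every $w$ with $\Phi_w(s)>0$.
\end{corollary}
For $k=d$, this says that the Bayes coefficient in Eq.~\ref{eq:known} is optimal almost everywhere.

The proofs use three lemmas, which are proved in the Appendix. Put $A_t=(\Id+\alpha\Lambda)^{t/2}$, and let $A_t\nu$ be the law of $A_t\theta$.

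\begin{lemma}\label{lem:basic}
(a) We have $0\le V\le\Id$. The function $\rho$ is monotone and is invariant under translations and dilations.

(b) $B(\nu,\sigma)=\int_0^1\Tr[g_\alpha(\Lambda)V(A_t\nu,\sigma)]\,dt$.

(c) Replacing $\Lambda$ by $\Lambda'$ changes $B$, $\rho$ and $\Psi$ by at most $d\|\Lambda-\Lambda'\|$.

(d) Finitely supported priors suffice in the definition of $\rho$. If each point of $F$ is a limit of points $\theta_j\in F_j$, then $\rho(F)\le\liminf_j\rho(F_j)$.
\end{lemma}

An \emph{$s$-measure} is a probability measure on $[0,1]^d$ that gives mass at most $8^dr^s$ to every open ball of radius $r$. Its support has dimension at least $s$, and weak limits of $s$-measures are $s$-measures.

\begin{lemma}\label{lem:zoom}
Let $E$ be compact with $\dim E\ge s>0$. There are $a_j\to a\in E$, $r_j\to0$ and an $s$-measure $\nu$ such that each point of $\supp\nu$ is a limit of points of $(E-a_j)/r_j$. In particular, $\rho(\supp\nu)\le\rho(E)$.
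\end{lemma}

\begin{lemma}\label{lem:local}
Let $n_j\to\infty$, $w_{ji}\to w_0$ and $\sqrt{n_j}(w_{ji}-w_{j1})\to h_i$ for $i=1,\dots,l$. Let $\pi$ be a prior with masses $\pi_i>0$ at the points $I_X(w_0)^{1/2}h_i$. With $\Lambda=\Lambda(w_0)$, every estimator satisfies
\begin{align*}
\liminf_j\sum_i\pi_i\,2n_jD(n_j,w_{ji})\ge B(\pi,1).
\end{align*}
\end{lemma}

\subsection{Proof of Theorem \ref{th:lower}}
By Lemma \ref{lem:basic}(c), $\Psi_w(s)$ is continuous in $w$. The set in the theorem is therefore covered by countably many sets
\begin{align*}
E=\{w\in U:2nD(n,w)\le b\text{ for all }n\ge N\},
\end{align*}
where $b$ is rational and $U\subset W$ is a closed rational ball on which $\Psi_w(s)>b$.

Suppose that the closure of such a set has dimension at least $s$. Apply Lemma \ref{lem:zoom} to the closure, and put $w_0=a\in U$. Take finitely many points $h_i\in\supp\nu$ and any $\sigma>0$. Choose $w_{ji}\in E$ with $(w_{ji}-a_j)/r_j\to h_i$, and let $n_j=\lceil(\sigma r_j)^{-2}\rceil$. Then $\sqrt{n_j}(w_{ji}-w_{j1})\to(h_i-h_1)/\sigma$.

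Lemma \ref{lem:local} gives $B(\pi,\sigma)\le b$ for every prior $\pi$ on the points $I_X(w_0)^{1/2}h_i$. By Lemma \ref{lem:basic}(d),
\begin{align*}
\Psi_{w_0}(s)\le\rho\big(I_X(w_0)^{1/2}\supp\nu\big)\le b,
\end{align*}
which is a contradiction.

\subsection{Proof of Theorem \ref{th:upper}}
Choose $\eta>0$ and a compact set $F$ with $\dim F\ge s$ such that $\rho(F)<b$ for the positive definite matrix $\Lambda'=\Lambda(w_0)+\eta\,\Id$.

\paragraph{Step 1: a Gaussian rule.}
Consider unit noise and the parameter set $\sqrt nF$. A prior $\nu$ maximizing $B(\nu,1)$ exists by compactness and continuity. Its Bayes rule has risk at most $\rho(F)$ at every $\theta\in\sqrt nF$. Indeed, let $r_\epsilon$ be the risk function of the Bayes rule for $(1-\epsilon)\nu+\epsilon\delta_\theta$. Maximality gives $(1-\epsilon)B(\nu,1)+\epsilon r_\epsilon(\theta)\le B(\nu,1)$, and Fatou's lemma applies as $\epsilon\to0$.

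We describe this rule by a kernel $\Pi_n(\cdot|z)$. It is the point mass at the posterior mean if $\alpha=0$, and the posterior if $\alpha>0$. Write $z=\theta+u$, and let $\theta+h$ denote the variable of the kernel. For a matrix $\Gamma\ge0$, put
\begin{align*}
\ell_n^\Gamma(u,v)=\begin{cases}|h|_\Gamma^2&(\alpha=0),\\
-\frac2\alpha\ln\int\exp\big(h^\top v-\frac\alpha2|h|^2_\Gamma\big)\,d\Pi_n&(\alpha>0).\end{cases}
\end{align*}
Its mean over $v\sim\mathcal N(0,\alpha\Gamma)$ is the loss, given $u$, in the problem with matrix $\Gamma$. This mean is nonnegative and nondecreasing in $\Gamma$; for $\alpha>0$, the latter is the data-processing inequality.

\paragraph{Step 2: truncation.}
Take $\Gamma=\Lambda'$ and a large $L$. If $\alpha=0$, project the estimate, in the norm $|\cdot|_{\Lambda'}$, onto the ball of radius $L$ about $z$. The loss does not increase when $|u|_{\Lambda'}\le L$, and it is at most $4|u|^2_{\Lambda'}$ otherwise.

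If $\alpha>0$, keep $1-\epsilon$ times the part of $\Pi_n$ inside this ball, and move all remaining mass to $z$. Suppose that $|u|+|v|\le\sqrt L$ and $L$ is large. The integrand outside the ball is then at most $\epsilon$ times its value at $h=u$, so the new integral is at least $1-\epsilon$ times the old one. For all other $(u,v)$, the function $\ell_n^{\Lambda'}$ increases by at most $C(\ln(1/\epsilon)+|u|^2+|v|^2)$.

Choose $\epsilon$ small and then $L$ large. In both cases we obtain kernels, still called $\Pi_n$, whose risk is at most some $b'<b$ and which satisfy
\begin{align}
|h|\le C(1+|u|).\label{eq:range}
\end{align}
These constants do not depend on $n$, on $\theta$, or on translations and dilations of $F$.

\paragraph{Step 3: transfer to the model.}
Let $\psi(x)$ be a bounded approximation, in $L^2$ under $w_0$, to $I_X(w_0)^{-1/2}\nabla\ln p(x|w_0)$. Put $T(w)=E_w\psi$, and let $\dot T$ be its Jacobian. For $\zeta>0$, put
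\begin{align*}
\Omega(w)=\mathrm{Cov}_w\psi+\zeta^2\Id,\qquad\Gamma(w)=\dot T^{-\top}I_{Y|X}\dot T^{-1}.
\end{align*}
As the approximation improves, $\dot T(w_0)\to I_X(w_0)^{1/2}$ and $\mathrm{Cov}_{w_0}\psi\to\Id$. We may thus choose $\psi$, $\zeta$ and a small neighborhood of $w_0$ on which $T$ is a bi-Lipschitz diffeomorphism onto an open ball, $\Gamma(w)\le\Lambda'$, and $\Omega(w)$ is as close to $\Id$ as we wish.

Move $F$ into this ball by a translation and a dilation, and let $E=T^{-1}(F)$. Set $T^{-1}=w_0$ outside the ball. With $Z_n=n^{-1/2}\sum_{i=2}^n\psi(x_i)+\zeta\xi$, define
\begin{align}
\hat p_n(Y^m|X^n)=\int\prod_{i=1}^mp\big(y_i\,|\,x_i,T^{-1}(\theta'/\sqrt n)\big)\,\Pi_n(d\theta'|Z_n).\label{eq:est}
\end{align}

Fix $w\in E$. Put $\theta=\sqrt nT(w)$, $u_n=Z_n-\theta$ and
\begin{align*}
v_n=n^{-1/2}\sum_{i=1}^m\dot T(w)^{-\top}\nabla\ln p(y_i|x_i,w).
\end{align*}
Each summand has conditional mean zero given $x_i$. Hence $(u_n,v_n)$ converges in law to independent vectors $u\sim\mathcal N(0,\Omega(w))$ and $v\sim\mathcal N(0,\alpha\Gamma(w))$.

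The vector $\sqrt n\{T^{-1}((\theta+h)/\sqrt n)-w\}$ has norm at most $C|h|$, and it converges to $\dot T(w)^{-1}h$ locally uniformly. Taylor's formula and (A2) therefore give
\begin{align}
2nD(n,w)=E\,\ell_n^{\Gamma(w)}(u_n,v_n)+o(1).\label{eq:taylor}
\end{align}
For $\alpha=0$, we first average over $(x_1,y_1)$, which is independent of $Z_n$. For $\alpha>0$, we use the uniform law of large numbers for the Hessian. In both cases the difference of the two losses tends to zero in probability. By Eq.~\ref{eq:range}, both are bounded in absolute value by $C(1+|u_n|)^2(1+|v_n|+H_n)$, where $H_n$ is the sample mean of the bound in (A2). This is uniformly integrable, since $u_n$ has bounded moments of all orders and $v_n,H_n$ are bounded in $L^2$.

After averaging over the added noise $\zeta\xi$, the functions $\ell_n^{\Gamma(w)}$ are locally Lipschitz, uniformly in $n$, by Eq.~\ref{eq:range}. We may therefore replace $(u_n,v_n)$ in Eq.~\ref{eq:taylor} by $(u,v)$. Monotonicity in $\Gamma$ then yields
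\begin{align*}
c(w)\le b'+C\int(1+|u|)^2\,\big|\mathcal N(u|0,\Omega(w))-\varphi(u)\big|\,du,
\end{align*}
where $C$ depends only on Step 2. This is less than $b$ when $\Omega(w)$ is close enough to $\Id$.

\paragraph{Step 4: parameters outside $E$.}
We use the device of Hodges. Enumerate the rational boxes $O_i$ of $R^M$, and define the metric $\sum_i2^{-i}|P(O_i)-P'(O_i)|$. Select the estimator of Eq.~\ref{eq:est} if the empirical distribution is within $n^{-1/4}$ of $\{p(\cdot|w):w\in E\}$, and select the given estimator otherwise.

By compactness and identifiability, each $w\notin E$ has positive distance from this family. The bounded-differences inequality then shows that, at every $w$, a wrong selection has probability $O(e^{-\sqrt n/C})$. Give weight $1-n^{-2}$ to the selected estimator and $n^{-2}$ to the other. The error exceeds that of the appropriate estimator by at most $O(n^{-2}+e^{-\sqrt n/C}\ln n)$, which proves the theorem.

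\subsection{Proof of Theorem \ref{th:integer}}
Apply Lemma \ref{lem:zoom} to a minimizing sequence of sets, and take a weak limit of the resulting measures. By Lemma \ref{lem:basic}(d), we obtain an $s$-measure $\mu$ with $\rho(\supp\mu)=\Psi(s)$.

\paragraph{The inequality.}
Put $\tau(\sigma)=\int_0^1\Tr V(A_t\mu,\sigma)\,dt$. In an eigenbasis of $\Lambda$, the diagonal entries of $V$ lie in $[0,1]$, so $\Tr[g_\alpha(\Lambda)V]\ge\Phi(\Tr V)$. Lemma \ref{lem:basic}(b) and Jensen's inequality give
\begin{align}
\Psi(s)\ge B(\mu,\sigma)\ge\Phi(\tau(\sigma)).\label{eq:fan}
\end{align}
Let $Q$ be the cube containing $\theta\sim\mu$ in the grid of side $\sigma\le1$, and let $H_\sigma$ be its entropy. For $Z_t=A_t\theta/\sigma+\xi$,
\begin{align*}
I(\theta;Z_t)=H_\sigma-H(Q|Z_t)+I(\theta;Z_t|Q).
\end{align*}
The last term is bounded, because $A_t\theta/\sigma$ lies in a set of bounded diameter given $Q$. The middle term is bounded, because the index of $Q$ differs from the integer part of $A_t^{-1}Z_t$ by an integer vector with bounded second moment. Both bounds are uniform in $t$ and $\sigma$.

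By (T2), $-\sigma\,\partial_\sigma I(\theta;Z_t)=\Tr V(A_t\mu,\sigma)$. Since every cube has mass at most $C\sigma^s$,
\begin{align}
\int_\sigma^1\tau(u)\frac{du}u=H_\sigma+O(1)\ge s\ln\frac1\sigma-O(1).\label{eq:entropy}
\end{align}
Thus $\limsup_{\sigma\to0}\tau(\sigma)\ge s$, and Eq.~\ref{eq:fan} gives $\Psi(s)\ge\Phi(s)$.

\paragraph{The cases of equality.}
For an integer $k$, let $F$ be a cube in the span of the first $k$ eigenvectors. Lemma \ref{lem:basic}(a,b) gives $\rho(F)\le\Phi(k)$. If $\Phi(s)=0$, then $\Psi(s)\le\Psi(\lceil s\rceil)=\Phi(\lceil s\rceil)=0$.

\medskip
It remains to exclude equality in all other cases. We use induction on $d$, for all $\Lambda$ at once. Suppose that $s<d$ is not an integer and that $\Psi(s)=\Phi(s)=b>0$.

\paragraph{Step 1: $\mu$ is nearly least favorable.}
The function $\Phi$ is strictly increasing on $[s,d]$, so Eq.~\ref{eq:fan} gives $\tau(\sigma)\le s$ for every $\sigma$. By Eq.~\ref{eq:entropy},
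\begin{align}
H_\sigma\le s\ln(1/\sigma)+C,\label{eq:Hupper}
\end{align}
and there are $\sigma_j\to0$ with $\tau(\sigma_j)\to s$. Hence $b_j=B(\mu,\sigma_j)\to b$.

\paragraph{Step 2: its risk function is nearly constant.}
Let $r_j(\theta)$ be the risk of the Bayes rule for $(\mu,\sigma_j)$, so that $\int r_j\,d\mu=b_j$. Let $\chi$ be the function $\mathrm{sign}(r_j-b_j)$ minus its $\mu$-mean. For $0<\epsilon\le1/4$, put $\mu'=(1+\epsilon\chi)\mu$. We claim that
\begin{align}
B(\mu',\sigma_j)\ge\int r_j\,d\mu'-C\epsilon^2=b_j+\epsilon\int|r_j-b_j|\,d\mu-C\epsilon^2.\label{eq:perturb}
\end{align}

For $\alpha>0$, the difference $\int r_j\,d\mu'-B(\mu',\sigma_j)$ is $2/\alpha$ times the mean divergence between the two predictive densities. By the chain rule and data processing, it is at most $(2/\alpha)\mathrm{KL}(\mu'\|\mu)\le8\epsilon^2/\alpha$.

For $\alpha=0$, let $e$ and $e+f(Z)$ be the errors of the Bayes rules for $\mu$ and $\mu'$. Take expectations under $\mu$, and put $\|f\|^2=E|f|_\Lambda^2$. Since $E[e|Z]=0$ and $|\chi|\le2$,
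\begin{align*}
B(\mu',\sigma_j)-\int r_j\,d\mu'&=2\epsilon E[\chi\,e^\top\Lambda f]+E[(1+\epsilon\chi)|f|_\Lambda^2]\\
&\ge-4\epsilon\sqrt{b_j}\,\|f\|+\tfrac12\|f\|^2\ge-8b\epsilon^2.
\end{align*}
This proves Eq.~\ref{eq:perturb}. Its left side is at most $\rho(\supp\mu)=b$. Letting $j\to\infty$ and then $\epsilon\to0$, we obtain
\begin{align}
\int|r_j-b|\,d\mu\to0.\label{eq:equal}
\end{align}

\paragraph{Step 3: magnification.}
For the grid of side $\sigma_j$, the variable $\ln(C\sigma_j^s/\mu(Q))$ is nonnegative, and its mean is bounded by Eq.~\ref{eq:Hupper}. By Markov's inequality, the cubes with $\mu(Q)\ge\sigma_j^s/C'$ carry at least half of the mass, for some constant $C'$. By Eq.~\ref{eq:equal}, we can choose such cubes $Q_j$ on which the conditional mean of $|r_j-b|$ tends to zero.

Translate and dilate $Q_j$ to the unit cube. Let $\mu_j$ be the image of the whole measure $\mu/\mu(Q_j)$, and let $\nu_j$ be its restriction to the unit cube. Then $\nu_j$ is a probability measure, and $\mu_j$ gives mass at most $Cr^s$ to every ball of radius $r$. Along a subsequence, $\nu_j$ converges to a measure $\nu$ with the same bound, and $\rho(\supp\nu)\le b$.

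From now on we write $r_j$ in the new coordinates. It is the risk, in unit noise, of the Bayes rule for $\mu_j$. It is defined on all of $R^d$, and $\int|r_j-b|\,d\nu_j\to0$.

\paragraph{Step 4: the limit lies in a proper analytic set.}
We show that $r_j$ is a Gaussian integral of a function of quadratic growth, uniformly in $j$. The bounds use two facts: $\mu_j$ is bounded on unit balls, and it gives mass one to the unit cube.

For $\alpha=0$, Jensen's inequality shows that the posterior mean $\delta_j$ satisfies
\begin{align*}
|\delta_j(z)-z|^2\le4\ln\frac{\int e^{-|u-z|^2/4}\mu_j(du)}{\int e^{-|u-z|^2/2}\mu_j(du)}\le C(1+|z|^2),
\end{align*}
and $r_j(\theta)=\int(\delta_j(z)-\theta)^\top\Lambda(\delta_j(z)-\theta)\varphi(z-\theta)\,dz$.

For $\alpha>0$, put $S=(\alpha\Lambda)^{1/2}$. The predictive density
\begin{align*}
f_j(z'|z)=\frac{\int\varphi(z-u)\varphi(z'-Su)\mu_j(du)}{\int\varphi(z-u)\mu_j(du)}
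\end{align*}
satisfies $|\ln f_j|\le C(1+|z|^2+|z'|^2)$. Up to a fixed additive constant, $r_j(\theta)$ equals $-\frac2\alpha\iint\varphi(z-\theta)\varphi(z'-S\theta)\ln f_j\,dz\,dz'$.

In both cases, the $r_j$ extend to entire functions on $\mathbb C^d$ that are locally bounded uniformly in $j$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $r$. Step 3 gives $r=b$ on $\supp\nu$.

On the other hand, $\Psi(d)=\Phi(d)>b$, so some compactly supported prior $\pi$ has $B(\pi,1)>b$. Every rule has $\pi$-average risk at least $B(\pi,1)$. Hence $\int r\,d\pi>b$, and $r-b$ is not identically zero.

\paragraph{Step 5: reduction of the dimension.}
At each zero of $r-b$, some partial derivative $f$ of $r-b$, possibly of order zero, vanishes and has a nonzero gradient. Thus $\supp\nu$ is a countable union of compact sets of the form
\begin{align*}
\supp\nu\cap\{f=0,\ |\nabla f|\ge1/l\}.
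\end{align*}
One of them has positive $\nu$-mass, and hence dimension at least $s$. Apply Lemma \ref{lem:zoom} to it, and let $F$ be the support of the resulting $s$-measure. Then $\dim F\ge s$ and $\rho(F)\le b$. Since $f$ is $C^1$, we have $\nabla f(a)^\top(h-h')=0$ for all $h,h'\in F$. After a translation, $F$ lies in a linear hyperplane.

This is impossible if $s>d-1$, which also settles the case $d=1$. Otherwise $s<d-1$, because $s$ is not an integer. By sufficiency, $\rho(F)$ is unchanged if we work inside the hyperplane and replace $\Lambda$ by its compression. By Cauchy's interlacing theorem, the function $\Phi'$ of the compression satisfies $\Phi'(s)\ge\Phi(s)>0$. The induction hypothesis gives $\rho(F)>\Phi'(s)\ge b$. This contradiction proves the theorem.

\subsection{Proof of Theorem \ref{th:jump}}
Let $v\ne0$ be the difference of two points of $F$. The uniform prior on these points, with $\sigma=|v|/(2a)$, has $V=\beta(a)vv^\top/|v|^2$. Therefore $\kappa|v|_\Lambda^2\le\rho(F)|v|^2$.

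Let $P$ project onto the first $\lceil s\rceil-1$ eigenvectors. If $\rho(F)<\kappa\lambda_{\lceil s\rceil}$, then
\begin{align*}
|Pv|^2\ge\bigg(1-\frac{\rho(F)}{\kappa\lambda_{\lceil s\rceil}}\bigg)|v|^2.
\end{align*}
Thus $P$ is bi-Lipschitz on $F$, and $\dim F\le\lceil s\rceil-1<s$. This proves the lower bound. Theorem \ref{th:integer} gives $\Psi(s)=0$ for $s\le k$.

For the limit, let $0<q\le1/8$ and $G_q=\{\sum_{i\ge0}\pm q^i\}$. In an eigenbasis, take $F=[0,1]^k\times G_q\times\{0\}^{d-k-1}$, whose dimension exceeds $k$. It suffices to estimate $\theta/\sigma$, for $\theta\in G_q$, with mean square error at most $\kappa+o(1)$ as $q\to0$, uniformly in $\theta$ and $\sigma$.

Choose the integer $i$ for which $a=q^i/\sigma\in(q^{1/2},q^{-1/2}]$. If $i<0$, the estimate $0$ has squared error at most $4q$. Otherwise $\theta/\sigma=u\pm a+e$, where $|e|\le2aq\le2\sqrt q$ and $u$ lies in a known finite set with spacing at least $a/q$. Let $\hat u$ be the point of this set nearest to $Z$, and use the estimate
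\begin{align*}
\hat u+a\tanh(a(Z-\hat u)).
\end{align*}
If $\hat u\ne u$, then $|\xi|\ge a/(4q)\ge1/(4\sqrt q)$, and the error is at most $4|\xi|$. This event contributes $o(1)$.

If $\hat u=u$, the error is $\Delta(\xi+e)-e$, where $\Delta(x)=a\tanh(a(x\pm a))\mp a$. We have $E\Delta(\xi)^2=\beta(a)$. Also $E\Delta(\xi)^4\le48$, because the error in the two-point problem is $\xi-E[\xi|Z]$. The Cauchy-Schwarz inequality gives
\begin{align*}
E\Delta(\xi+e)^2\le\beta(a)+\sqrt{48(\exp(e^2)-1)}\le\kappa+o(1),
\end{align*}
which completes the proof.

\section{Discussion}\label{sec:dis}
\subsection{The Gaussian Mixture}
Let $K\ge2$ and let $\Sigma$ be known. To remove label switching, let $W$ consist of the parameters whose weights are positive and whose means have strictly increasing first coordinates. Then (A1) and (A2) hold, with $d=K(M+1)-1$.

The distribution $p(y|x,w)$ is a regular multinomial logistic model with $(K-1)(M+1)$ coefficients. The means control its slopes and the weights control its intercepts, so the map from $w$ to these coefficients has full rank. Hence $\dim\ker\Lambda=M$.

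For a single label, an error of $o(1/n)$ is thus the benchmark only up to dimension $M$: the optimal coefficient is $0$ for $s\le M$. It jumps to $\kappa\lambda_{M+1}$ as soon as $s$ exceeds $M$, and it equals $\lambda_{M+1}$ at $s=M+1$. At $s=d$, it is the trace found in \cite{Y2}.

\subsection{Single and Multiple Targets}
The conclusion of \cite{Y2} was that mixing over the parameter pays only when there are many targets. This remains true among all estimators and in every dimension.

For $\alpha=0$, the estimator of Eq.~\ref{eq:est} plugs in a single, slightly randomized, parameter value. Such estimators therefore approach the optimal coefficient.

For $\alpha>0$, the error of a plug-in estimator is an average of single-variable errors. It obeys Theorem \ref{th:lower} with the function $\Psi^{(0)}$ that belongs to $\alpha=0$. Since Gaussian distributions maximize entropy, $I(\theta;Z'|Z)\le\frac d2\ln(1+\alpha\Tr(\Lambda V)/d)$. It follows that
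\begin{align*}
\Psi^{(\alpha)}(s)\le\frac d\alpha\ln\bigg(1+\frac{\alpha\Psi^{(0)}(s)}d\bigg)<\Psi^{(0)}(s)
\end{align*}
whenever $\Psi^{(0)}(s)>0$. Plug-in estimators are then strictly suboptimal.

\subsection{Origin of the Gap}
Bounds of Rissanen's type fix one prior and average over the sample size, and they cannot detect the gap. To see this, let $\alpha=0$ and $k<s<k+1$, and take $F=[0,1]^k\times G_q\times\{0\}^{d-k-1}$ with $q<1/2$ chosen so that $\dim G_q=s-k$. Apply the equality in Eq.~\ref{eq:entropy} to coordinate $k+1$. For every prior on $F$, the logarithmic average of $B(\nu,\sigma)$ over $\sigma$ is asymptotically at most $\Phi(s)$. The gap arises because the error must be small at every large sample size and at every point of the set.

The proof of strict inequality uses compactness. Apart from Theorem \ref{th:jump}, we have no explicit lower bound on the gap, and we do not have a closed form for positive values of $\Psi$ at noninteger $s$.

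\section{Conclusion}
We characterized the smallest error coefficient that can be achieved on a parameter set of a given dimension. At integer dimensions, it is obtained from the trace and log-determinant formulas by keeping only the smallest eigenvalues. Between the integers, it lies strictly above their linear interpolation wherever that is positive.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:basic}}
In every direction, the posterior mean is at least as accurate as $Z$, so $V\le\Id$. The rest of (a) follows from the definition.

Parts (b) and (c) are immediate for $\alpha=0$. For $\alpha>0$, take $\Lambda$ diagonal. By sufficiency, $(Z,Z')$ is equivalent to the observation in (T2) with $\gamma_i=(1+\alpha\lambda_i)/\sigma^2$. Integrating (T2) along $\gamma_i(t)=(1+\alpha\lambda_i)^t/\sigma^2$ gives (b). Next, $B$ is nondecreasing in $\Lambda$ by data processing. Adding $\eta\,\Id$ to $\Lambda$ adds $\alpha\eta/\sigma^2$ to each $\gamma_i$, and each derivative in (T2) is at most $\sigma^2/2$. Hence $B$ grows by at most $d\eta$, which gives (c).

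For priors on a fixed compact set, the posterior mean and the marginal density of $Z$ are pointwise continuous under weak convergence. By dominated convergence and (b), so are $V$ and $B$. This continuity gives both statements of (d).

\subsection*{Proof of Lemma \ref{lem:zoom}}
Let $0<u_j<u_j'<s$ and $u_j\to s$. Write $|Q|$ for the side of a half-open dyadic cube. By (T3), $E$ carries a probability measure $\mu_j$ with $\mu_j(Q)\le C_j|Q|^{u'_j}$. The ratio $\mu_j(Q)/|Q|^{u_j}$ therefore attains its maximum over $|Q|\le2^{-j}$ at some cube $Q_j=a_j+r_j[0,1)^d$.

Restrict $\mu_j$ to $Q_j$, normalize it, and map it to the unit cube. By maximality, the resulting measure $\nu_j$ satisfies $\nu_j(Q)\le|Q|^{u_j}$ for every dyadic subcube. A ball of radius $r\le1/2$ meets at most $2^d$ dyadic cubes with side in $[2r,4r)$, so its mass is at most $8^dr^{u_j}$. This bound is trivial for $r>1/2$.

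Pass to a subsequence along which $a_j$ and $\nu_j$ converge. The limit $\nu$ is an $s$-measure, and each point of its support is a limit of points of $\supp\nu_j\subset(E-a_j)/r_j$. The last statement follows from Lemma \ref{lem:basic}(a,d).

\subsection*{Proof of Lemma \ref{lem:local}}
Write $n=n_j$. Draw an index $\iota$ with probabilities $\pi_i$, and generate the data from $w_{j\iota}$. The conditional distribution of $Y^m$ given $X^n$ minimizes the average error, so
\begin{align*}
\sum_i\pi_i\,mD(n,w_{ji})\ge I(\iota;Y^m|X^n)=H(\iota|X^n)-H(\iota|X^n,Y^m).
\end{align*}
By (T1) and contiguity, the posterior of $\iota$ given $X^n$ converges in law to the posterior in the Gaussian shift model with information $I_X$. For $\alpha>0$, the same holds for $(X^n,Y^m)$ with information $I_X+\alpha I_{Y|X}$. Entropy is bounded and continuous on the simplex, so the right side tends to $\alpha B(\pi,1)/2$. This proves the case $\alpha>0$.

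For $\alpha=0$, let $\omega_j$ be the posterior given $x_2,\dots,x_n$. By Skorokhod's representation, we may assume that it converges almost surely to the Gaussian posterior $\omega$, whose entries are positive. The chain rule gives
\begin{align*}
I(\iota;y_1|X^n)=E[J_j^{XY}-J_j^X],\qquad
J_j=\int\sum_i\omega_{ji}\Big(p_i\ln\frac{p_i}{\bar p}-p_i+\bar p\Big).
\end{align*}
Here $\bar p=\sum_i\omega_{ji}p_i$, and $p_i$ is $p(x,y|w_{ji})$ or $p(x|w_{ji})$ according to the superscript. The difference $J_j^{XY}-J_j^X$ is nonnegative.

Fix a realization with $\omega_j\to\omega$, and put $\bar h=\sum_i\omega_ih_i$. By (A1), $\sqrt n(\sqrt{p_i}-\sqrt{p_1})\to h_i^\top\nabla\sqrt p$ in $L^2$, where $p$ is the density at $w_0$. Every subsequence therefore has a further subsequence along which $n$ times the integrand converges almost everywhere to
\begin{align*}
2\sum_i\omega_i\big\{(h_i-\bar h)^\top\nabla\sqrt p\big\}^2.
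\end{align*}
Since $p_i/\bar p\le1/\omega_{ji}$, it is dominated by $Cn\sum_i(\sqrt{p_i}-\sqrt{p_1})^2$, which converges in $L^1$. Hence
\begin{align*}
2n(J_j^{XY}-J_j^X)\to\sum_i\omega_i(h_i-\bar h)^\top I_{Y|X}(w_0)(h_i-\bar h).
\end{align*}
The expectation of this limit is $B(\pi,1)$, and Fatou's lemma finishes the proof.

\end{document}
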